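# What the empirical correlogram says about a Hawkes process: optimality of Wiener–Hopf estimation and a threshold at bandwidth 1/T

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hawkes process is determined by its first and second order statistics, and its kernels can be estimated by solving a Wiener–Hopf system built from the empirical correlogram. We ask whether any other use of the correlogram can do better. We consider stationary multivariate processes with positive baselines and with kernels bounded above and away from zero on a known compact support. The process is observed for a time $T$, and lags are binned with a bandwidth $h\to0$. When $1/h\le T^{1+o(1)}$, we compute the exact local asymptotic minimax risk for continuous linear functionals of the parameters, over all functions of the correlogram. The Wiener–Hopf estimator has this asymptotic variance when the lag window equals the support, the kernels and the functional are Lipschitz, and $T^{-1/2}\ll h\ll T^{-1/4}$. In dimension one the risk exceeds the full-data bound for all functionals except multiples of the linearized mean rate, and the ratio can be arbitrarily large. The exponent $1$ is sharp. In dimension one, for a non-constant kernel and $h\le T^{-a}$ with $a>1$, the local minimax risk tends to the full-data bound as the lag window grows.

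## I. Introduction

Hawkes processes [2] describe events whose rate is an affine function of past events. Bacry and Muzy [1] proved that the first and second order statistics of a stationary Hawkes process determine its kernel matrix, as the unique causal solution of a Wiener–Hopf system. This gives a non-parametric estimator in two steps. The data are first compressed into a correlogram, that is, a histogram of the lags between pairs of events. The empirical Wiener–Hopf system is then solved.

This procedure is closely related to least squares [4], [5] and to autoregression on bin counts [6]. Two recent works address efficiency. Duverger and Rousseau [7] obtained the semiparametric bound for estimators that see the whole path. Davis and Kresin [8] computed the efficiency lost by any given finite family of martingale estimating equations, least squares included.

Neither result says which of the two steps is responsible for the loss. The correlogram has about $1/h$ coordinates, and its fluctuations depend on statistics of order higher than two. A better second step, such as the exact likelihood of the correlogram, might therefore recover what the Wiener–Hopf system discards.

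We show, under the assumptions of Section II, that the answer depends on $Th$, the order of magnitude of the count in one bin.

- If $Th\ge T^{-o(1)}$, no function of the correlogram beats its best linear use (Theorem 1). This includes the case of a bounded number of pairs per bin, where the bin counts are not approximately Gaussian. For Lipschitz kernels and functionals, and the bandwidth $T^{-1/3}$ suggested in [1], the Wiener–Hopf estimator is optimal for the correlogram it uses (Proposition 1).
- In dimension one, this optimum is worse than the full-data bound, apart from the mean rate, by an amount that no lag window removes (Proposition 2). The ratio can be unbounded near criticality (Proposition 3).
- If $Th\le T^{-\varepsilon}$, additive relations between lags reveal statistics of high order. In dimension one, for a non-constant kernel, a long enough lag window then comes arbitrarily close to the full-data bound, in the local minimax sense (Theorem 2).

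Section II sets up the model and the risk. Section III states the lower bound, Section IV quantifies the loss, and Section V treats small bandwidths. Section VI discusses related methods and Section VII concludes. The proofs are in the appendices.

## II. Multivariate Hawkes processes and their correlogram

### A. The framework

Let $N=(N^i)_{1\le i\le D}$ be the stationary point process with intensities

$$\lambda^i_t=\mu^i+\sum_{j=1}^D\int_{(-\infty,t)}\phi^{ij}(t-s)\,dN^j_s .$$

We write $\theta=(\mu,\Phi)$, $P$ for the law, $\Lambda^i=E\lambda^i_0$, $dM^i=dN^i-\lambda^idt$ and $\|\phi\|=\int\phi$. Throughout we assume:

**(H)** Each $\mu^i$ is positive. Each $\phi^{ij}$ vanishes outside $(0,A]$ and lies between two positive constants on $(0,A]$. The matrix $\|\Phi\|=(\|\phi^{ij}\|)$ has spectral radius less than $1$.

Fix a lag window $B\ge A$ and a bandwidth $h=h_T\to0$ with $B/h$ an integer. The *correlogram* $\mathcal C_T$ consists of the counts $N^i[0,T]$ and of

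$$C^{ij}_b=\#\{(s,t)\in[0,T]^2:\ s\in N^j,\ t\in N^i,\ t-s\in((b-1)h,bh]\},\qquad 1\le b\le B/h .$$

Let $\mathcal H_B=\mathbb R^D\times L^2(0,B)^{D\times D}$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. We regard $\mathcal H_A$ as a subspace of $\mathcal H_B$, so that $\theta\in\mathcal H_A$. We estimate $\ell(\theta)$, where $\ell$ is a non-zero continuous linear functional on $\mathcal H_A$. Examples are a baseline $\mu^i$, a norm $\|\phi^{ij}\|$, or the average of a kernel over an interval.

For a finite set $U$ of bounded elements of $\mathcal H_A$, put

$$r_T(U)=\inf_{\hat\ell}\ \max_{u\in U}\ T\,E_{\theta+u/\sqrt T}\Big[\big(\hat\ell(\mathcal C_T)-\ell(\theta+u/\sqrt T)\big)^2\Big].$$

The infimum runs over all functions of the correlogram, which may even depend on $\theta$ and $U$. The lower and upper local asymptotic minimax risks are

$$\underline R=\sup_U\liminf_T r_T(U),\qquad \overline R=\sup_U\limsup_T r_T(U).$$

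### B. Weights and variances

A *weight* is an $\mathbb R^D$-valued function $w_t$ of the configuration in $[t-B,t)$, seen from $t$, with finite norm for

$$\langle w,w'\rangle_\lambda=\sum_iE[\lambda^i_0w^i_0w'^i_0].$$

For $k=(k_0,(k^{ij}))\in\mathcal H_B$ and $u\in\mathcal H_A$, define the *linear weight* $\xi_k$ and the *score weight* $\zeta_u$ by

$$\xi^i_k(t)=k_0^i+\sum_j\int_{[t-B,t)}k^{ij}(t-s)\,dN^j_s,\qquad \zeta_u^i=\xi_u^i/\lambda^i .$$

Set $\Gamma(k,u)=\sum_iE[\xi_k^i\xi_u^i]$. The quantities $\|\xi_k\|_\lambda$, $\Gamma(k,k)^{1/2}$ and $|k|$ are equivalent, and so are $\|\zeta_u\|_\lambda$ and $|u|$ (Appendix A).

Call a weight $w$ *admissible* if $\langle w,\zeta_u\rangle_\lambda=\ell(u)$ for all $u\in\mathcal H_A$. Define

$$\sigma^2_{\rm ML}=\min\{\|w\|_\lambda^2:\ w\text{ admissible}\},\qquad \sigma_B^2=\min\{\|\xi_k\|^2_\lambda:\ k\in\mathcal H_B,\ \xi_k\text{ admissible}\}.$$

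The first minimum is attained at the unique admissible score weight $w^*$. It does not depend on $B$, and it is the full-data bound of [7]. When $B=A$, the only admissible linear weight is $\xi_{k^*}$, where $\Gamma(k^*,\cdot)=\ell$.

## III. Bandwidths above 1/T: the lower bound

**Theorem 1.** *Assume (H), and assume that $T^{1+\varepsilon}h\to\infty$ for every $\varepsilon>0$. Then, for every dimension $D$ and every $B\ge A$,*

$$\underline R=\overline R=\sigma_B^2 .$$

The proof is in Appendix B. A path splits into independent bursts of events. Bursts with one or two events add independent Poisson noise to the correlogram. This noise hides every small perturbation of the law of a burst that preserves its mean contribution to the correlogram.

We now compare this bound with the estimator of [1], with a rectangular smoothing kernel and without quadrature error. Take $B=A$ and put $\hat\Lambda^i=N^i[0,T]/T$. Let $\hat m^{ij}=C^{ij}_b/(Th)$ on the $b$th bin, and $\hat m^{ij}(-t)=\hat m^{ji}(t)$. With $\hat g^{ij}=\hat m^{ij}/\hat\Lambda^j-\hat\Lambda^i$, define $\hat\theta=(\hat\mu,\hat\Phi)\in\mathcal H_A$ by

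$$\hat g=\hat\Phi+\hat\Phi\star\hat g\ \text{ on }(0,A),\qquad \hat\mu=(\mathbb I-\|\hat\Phi\|)\hat\Lambda . \tag{1}$$

**Proposition 1.** *Assume (H) and $B=A$. Suppose that the kernels and the functions representing $\ell$ are Lipschitz on $(0,A]$, and that $Th^2\to\infty$ and $Th^4\to0$. Then (1) has a unique solution with probability tending to $1$. For each bounded $u$, under the parameter $\theta+u/\sqrt T$,*

$$\sqrt T\,\big(\ell(\hat\theta)-\ell(\theta+u/\sqrt T)\big)\Rightarrow\mathcal N(0,\sigma_A^2).$$

The proof is in Appendix C. In this setting, no other treatment of the same correlogram has a smaller local minimax risk. Refining the bins down to width $1/T$ does not help either.

## IV. The cost of the correlogram

Both results of this section are proved in Appendix D.

**Proposition 2.** *Assume (H) and $D=1$. If $\ell$ is not a multiple of $(u_0,u)\mapsto u_0+\Lambda\int u$, then*

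$$\inf_{B\ge A}\sigma_B^2>\sigma_{\rm ML}^2 .$$

The excluded functional is, up to a factor, the differential of the mean rate $\Lambda$.

**Proposition 3.** *Let $D=1$, $\phi=\rho\,1_{(0,1]}$ with $0<\rho<1$, and $\ell(\theta)=\mu$. For every $B\ge1$,*

$$\sigma_B^2=\frac{\mu\,(1+\mu-\rho+\rho^2)}{1-\rho},\qquad\text{whereas}\qquad \sigma^2_{\rm ML}\le\frac{\mu}{(1-\rho)^{\mu/\rho}} .$$

*In particular, for each $\mu<1$, the ratio $\sigma_B^2/\sigma^2_{\rm ML}$ tends to infinity as $\rho\to1$.*

For $\mu=0.1$ and $\rho=0.95$ one finds $\sigma_B^2=2.105$ and $\sigma^2_{\rm ML}<0.138$. In the regime of Theorem 1, every method based on the correlogram then needs more than fifteen times as much data as an efficient one.

## V. Bandwidths below 1/T

**Theorem 2.** *Assume (H), $D=1$, and $h\le T^{-a}$ for some $a>1$. Assume either that $\phi$ is not a.e. constant on $(0,A]$, or that $\ell$ is a linear combination of $\mu$ and $\|\phi\|$. For every $\varepsilon>0$ there is $B_0$ such that, for all $B\ge B_0$,*

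$$\sigma^2_{\rm ML}\le\underline R\le\overline R\le\sigma^2_{\rm ML}+\varepsilon .$$

Together with Proposition 2, this shows that the exponent in Theorem 1 cannot be raised. In the example of Proposition 3, with a long window, the risk drops by an arbitrarily large factor when $h=T^{-a}$ crosses $a=1$.

The proof is in Appendix E. A group of $r$ nearby events produces $\binom r2$ lags with only $r-1$ degrees of freedom. When $r>(a+1)/(a-1)$, the number of accidental patterns of this kind fluctuates by $o(\sqrt T)$. The true groups can then be counted, up to a reflection. The irreversibility of the process tells which way a long group is oriented.

**Remark.** Theorem 2 is a statement about information. The estimators in its proof depend on the centre $\theta$ of the neighbourhood, as the definition of $\overline R$ allows. We do not propose them as an algorithm.

## VI. Link with other approaches

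The variance $\sigma_B^2$ is a Godambe variance, the analogue for all linear weights of those studied in [8] for finite families. The link between the Wiener–Hopf system and least squares is already in [1], and Proposition 1 is close in spirit to the central limit theorem of [6]. What Theorem 1 adds is that arbitrary non-linear functions of the growing vector $\mathcal C_T$ gain nothing.

The preservation of local asymptotic normality under a loss of information was studied in general by Le Cam and Yang [9]. Here the task is to identify the information that remains. Hiding a perturbation by matching moments under Poisson noise is a familiar device for lower bounds [12]. The regeneration structure we use comes from [15], [16].

Theorem 2 is related to the turnpike problem, in which points are reconstructed from unlabelled distances [11]. The use of linear relations among lags to recognize a configuration on the line appears in [10]. Our counting argument resembles those for small subgraphs of a random graph [13]. We do not reconstruct the sample, but only some of its additive statistics.

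## VII. Conclusion and prospects

At the usual bandwidths, and under our assumptions, the inefficiency of Wiener–Hopf estimation comes entirely from compressing the data into a correlogram. In dimension one, Theorems 1 and 2 place the limit of this phenomenon at $h=T^{-1+o(1)}$. We have not determined the exact risk for $a>1$ at a fixed window. Marked processes, kernels with unbounded support and pointwise estimation of the kernels are also not covered.

## Appendix A. Bursts and a Poisson reference law

We use two known consequences of (H).

1. The factorial moment densities of $N$ of each order are bounded. This follows from the cluster representation [3] and the tree formula of [14], since $\sum_n\Phi^{\star n}$ is bounded and integrable.
2. The regeneration cycles described below have a length with an exponential moment [15], [16].

The first fact gives the upper bounds in the norm equivalences of Section II. The lower bounds follow by keeping only the windows with zero or one point, whose probability and density are bounded below.

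**Bursts.** The process is *idle* at $t$ if it has no point in $(t-B,t]$. A *burst* $\omega$ is a maximal run of points, with their types, whose successive gaps are at most $B$. It is taken up to translation. Let $v(\omega)$ be its number of points and let $\tau(\omega)$ be its diameter plus $B$.

The path alternates between independent exponential idle periods, of rate $\bar\mu=\sum_i\mu^i$, and independent bursts with a common law $p$. Bursts occur at rate $\kappa=(\bar\mu^{-1}+\int\tau\,dp)^{-1}$. In the gap variables, $p$ has density

$$\bar\mu^{-1}e^{-\bar\mu\tau(\omega)}\prod_{x\in\omega}\lambda_x^{i(x)}\,e^{-\sum_l\|\phi^{l,i(x)}\|}, \tag{2}$$

where $i(x)$ is the type of $x$. For each value of $v$, this density is bounded above and away from zero.

The variable $v$ has an exponential moment. Indeed, $v>n$ requires either that $\tau>\varepsilon n$, or that the immigrants of a time interval of length $\varepsilon n$ have a total progeny above $n$. Both events are exponentially unlikely for small $\varepsilon$.

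**The reference law.** Let $\alpha$ and $\beta$ be the infimum and the supremum of the idle times in $[0,T]$. Both $\alpha$ and $T-\beta$ are tight. We ignore the event, of vanishing probability, that there is no idle time. The *boundary data* $\partial$ are $\alpha$, $\beta$ and the points in $[-B,\alpha]\cup[\beta,T]$.

Let $\omega_1,\dots,\omega_n$ be the bursts between $\alpha$ and $\beta$. The correlogram is $\sum_lY(\omega_l)$ plus a function of $\partial$, where $Y(\omega)$ is the correlogram of $\omega$ alone. For $f\in L^2(p)$, set

$$X_T(f)=T^{-1/2}\Big(\sum_{l=1}^nf(\omega_l)-\kappa T\int f\,dp\Big).$$

Under $P$, finitely many such variables are jointly asymptotically centred Gaussian, by the renewal-reward central limit theorem.

Let $\Pi$ be the law under which $\partial$ has its law under $P$ and, independently, the bursts form a Poisson process of intensity $\kappa Tp$. For a weight $w$, write

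$$Z_T(w)=T^{-1/2}\sum_i\int_0^Tw^i\,dM^i .$$

**Lemma 1.**

*(i) $P$ is contiguous to $\Pi$, and $dP/d\Pi$ equals a continuous function of $(X_T(1),X_T(\tau))$ up to $o_\Pi(1)$.*

*(ii) There is a bounded linear map $w\mapsto f_w\in L^2(p)$ such that $Z_T(w)=X_T(f_w)+o_P(1)$.*

*(iii) Let $u\in\mathcal H_A$ be bounded. On $[-B,T]$, the stationary law with parameter $\theta+u/\sqrt T$ is within $o(1)$ in total variation of a law $P_u$, contiguous to $P$, with*

$$\log\frac{dP_u}{dP}=Z_T(\zeta_u)-\tfrac12\|\zeta_u\|_\lambda^2+o_P(1).$$

*Under $P_u$, the $Z_T(w)$ are jointly asymptotically Gaussian, with means $\langle w,\zeta_u\rangle_\lambda$ and covariances $\langle w,w'\rangle_\lambda$.*

*Proof.* (i) Let $q(t)$ be the probability that the process started empty is idle at time $t$. By the cluster representation, it decreases to a limit $q_\infty>0$. Let $F=\beta-\alpha-\sum_l\tau(\omega_l)$ be the total idle time. Integrating over the idle periods, the law of the ordered list of bursts given $\partial$ is

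$$\frac{1_{F>0}}{q(\beta-\alpha)}\,\frac{(\bar\mu F)^n}{n!}\,e^{-\bar\mu F}\prod_lp(d\omega_l).$$

With $y=\bar\mu F/(\kappa T)$, this gives $dP/d\Pi=1_{y>0}\,y^ne^{-\kappa T(y-1)}/q(\beta-\alpha)$. Under both laws, $X_T(1)$ and $X_T(\tau)$ are tight, and

$$y-1=-\frac{\bar\mu X_T(\tau)}{\kappa\sqrt T}+O(1/T)$$

in probability. Hence, under both laws,

$$\log\frac{dP}{d\Pi}=-\log q_\infty-\frac{\bar\mu}{\kappa}X_T(1)X_T(\tau)-\frac{\bar\mu^2}{2\kappa}X_T(\tau)^2+o(1).$$

Tightness of this quantity under $P$ gives contiguity.

(ii) Consider one cycle of length $\tau'$, made of an idle period and a burst $\omega$. The weight is constant during the idle period. Therefore

$$\sum_i\int_0^{\tau'}w^i\,dM^i=f_w(\omega)-b_w\tau',\qquad b_w=\mu\cdot w(\emptyset), \tag{3}$$

for some function $f_w$. The left side has mean zero and second moment $\|w\|_\lambda^2/\kappa$. Thus $b_w=\kappa\int f_w\,dp$. Since $|b_w|\le C\|w\|_\lambda$, we also get $\|f_w\|_{L^2(p)}\le C\|w\|_\lambda$. Now sum over the cycles. The two boundary pieces are $O_P(1)$.

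(iii) Let $P_u$ agree with $P$ on $[-B,0]$ and then evolve with the perturbed parameter. Under the usual thinning coupling, both stationary processes lie between those with parameters $\theta\pm\|u\|_\infty/\sqrt T$, the shift being applied to the baselines and to the kernels on $(0,A]$. The mean rates of these two processes differ by $O(T^{-1/2})$. This proves the total variation claim.

By (H), $\zeta_u$ is bounded. The expansion follows from the likelihood formula, Taylor's formula and the ergodic theorem, as in [7]. The last claim is Le Cam's third lemma [18]. ∎

**Pair statistics.** For $\chi\in\mathcal H_B$, let

$$\iota\chi(\omega)=\sum_{x\in\omega}\chi_0^{i(x)}+\sum_{s,t\in\omega,\ 0<t-s\le B}\chi^{i(t)i(s)}(t-s),\qquad \mathcal L=\iota(\mathcal H_B).$$

Expanding (3) for $w=\xi_k$ gives $f_{\xi_k}=\iota Kk$, where

$$(Kk)_0^j=k_0^j-\sum_l\Big(k_0^l\|\phi^{lj}\|+\mu^l\!\int k^{lj}+\int k^{lj}\phi^{lj}\Big),$$

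$$(Kk)^{ij}(t)=k^{ij}(t)-\sum_l\int\big[k^{lj}(y+t)\phi^{li}(y)+k^{li}(y)\phi^{lj}(y+t)\big]dy .$$

The operator $K$ is the identity plus a compact operator. If $Kk=0$, then $f_{\xi_k}=0$ and $b_{\xi_k}=0$, so (3) vanishes and $k=0$. Hence $K$ is invertible, and

$$\mathcal L=\{f_{\xi_k}:k\in\mathcal H_B\}. \tag{4}$$

In particular $\iota:\mathcal H_B\to L^2(p)$ is bounded. It is also bounded below, as one sees on bursts with one or two points. So $\mathcal L$ is closed.

Call $f\in L^2(p)$ *recoverable* if $X_T(f)$ equals a function of $\mathcal C_T$ up to $o_\Pi(1)$. By contiguity, the same approximation then holds under $P$ and $P_u$. Since

$$E_\Pi X_T(f)^2=\kappa\|f\|_{L^2(p)}^2, \tag{5}$$

the recoverable functions form a closed subspace. This subspace contains $\mathcal L$. To see this, replace $\chi$ by its bin averages $\chi_h$, which converge to $\chi$, and note that the boundary pairs contribute $O_P(1)$ to the sum.

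Finally, truncating an estimator to the convex hull of the finitely many target values lowers its loss and makes the normalized loss bounded. This has two consequences. First, the risks may be computed under the laws $P_u$. Second,

$$\text{if a function of }\mathcal C_T\text{ converges to }\mathcal N(\ell(u),\sigma^2)\text{ under every }P_u,\text{ then }\overline R\le\sigma^2. \tag{6}$$

## Appendix B. Proof of Theorem 1

**Lemma 2.** *Assume the bandwidth condition of Theorem 1. Let $f\in\mathcal L^\perp$, and let $H_T$ be functions of $\mathcal C_T$ with $|H_T|\le1$. Then $\operatorname{Cov}_\Pi(H_T,e^{iX_T(f)})\to0$.*

*Proof.* **Step 1: reduction.** By (5), it suffices to treat a dense subspace of $\mathcal L^\perp=\ker\iota^*$. We show that the bounded elements supported on some set $\{v\le n\}$ are dense.

The operator $\iota^*$ has a bounded right inverse $\mathsf R$ with values supported on $\{v\le2\}$. To define $\mathsf R\chi$, give a two-point burst the value $\chi^{ij}(t)$ divided by its density (2). Then choose the values on one-point bursts so as to obtain $\chi_0$. This map sends bounded elements to bounded functions.

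Let $f\in\ker\iota^*$ and $f_n=f1\{|f|\le n,\ v\le n\}$. Then $\iota^*f_n$ is bounded and tends to $0$ in $\mathcal H_B$. So $f_n-\mathsf R\iota^*f_n$ lies in $\ker\iota^*$, has the required form, and tends to $f$.

From now on, $f$ is bounded and supported on $\{v\le n\}$. Constants may depend on $f$ and $n$.

**Step 2: interpolation.** For $s\in[0,1]$, let $\Pi_s$ be defined like $\Pi$, with intensity $\kappa T(1+sf/\sqrt T)p$. Condition on $\partial$, and regard $H_T$ as a function $H$ of $S=\sum_lY(\omega_l)$, extended by zero to the whole integer lattice. Differentiating the Poisson series gives

$$\frac d{ds}E_sH(S)=\kappa\sqrt T\int E_sH(S+Y(\omega))\,\varsigma(d\omega),\qquad \varsigma=fp-\Big(\int f\,dp\Big)\delta_\emptyset, \tag{7}$$

where $Y(\emptyset)=0$. The signed measure $\varsigma$ has total mass zero. The coordinates of $Y$ belong to $\mathcal L$, so $\int Y\,d\varsigma=0$.

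Make the following invertible linear change of coordinates. Keep the pair counts. From the number of points of type $i$, subtract the number of endpoints of type $i$ among the counted pairs, with multiplicity.

In the new coordinates, every burst with one or two points is a unit vector. Hence $S=\mathbf z+S'$, where $S'$ is independent of $\mathbf z$ and the coordinates $\mathbf z_c$ are independent Poisson variables. By (2), their means $\nu_c$ are at least $c_0T$ for the $D$ point coordinates and at least $c_0Th$ for the pair coordinates, with $c_0>0$.

Let $y(\omega)$ be $Y(\omega)$ in the new coordinates, with $n^2$ added to each point coordinate. This fixed translation can be absorbed in $H$. On the support of $\varsigma$, the vector $y$ is non-negative and its coordinates have a bounded sum. We still have $\int y\,d\varsigma=0$.

**Step 3: a second moment bound.** The law of $\mathbf z+y$ has density

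$$\Theta_y(z)=\prod_cz_c(z_c-1)\cdots(z_c-y_c+1)\,\nu_c^{-y_c}$$

with respect to the law of $\mathbf z$. By the Cauchy–Schwarz inequality, the square of the integral in (7) is at most

$$\iint E\big[\Theta_{y(\omega)}(\mathbf z)\,\Theta_{y(\omega')}(\mathbf z)\big]\,\varsigma(d\omega)\varsigma(d\omega'). \tag{8}$$

The product formula for falling factorials gives

$$E[\Theta_y\Theta_{y'}]=\sum_{\mathbf j\ge0}\prod_c\binom{y_c}{j_c}\binom{y'_c}{j_c}\,j_c!\,\nu_c^{-j_c}.$$

The terms with $\sum_cj_c\le1$ integrate to zero, because $\int d\varsigma=0$ and $\int y\,d\varsigma=0$.

For each $(\omega,\omega')$, only boundedly many other terms are non-zero. Consider those with total $j_1$ on the point coordinates and $j_2$ on the pair coordinates, where $j_1+j_2\ge2$ and $j_2\le n^2$. Each is at most $CT^{-j_1}(Th)^{-j_2}$. It vanishes unless $j_2$ distinct pairs of $\omega'$ have their lags in bins occupied by $\omega$.

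The lags of two distinct pairs are linearly independent functions of the gaps, and (2) is bounded on $\{v\le n\}$. So, for fixed $\omega$, this condition has $|\varsigma|$-measure at most $Ch^{\min(j_2,2)}$. Put $\eta=\max(1,1/(Th))$, which is $T^{o(1)}$. These terms contribute to (8) at most

$$C\,T^{-j_1-\min(j_2,2)}\eta^{n^2}\le C\,T^{-2}\eta^{n^2}.$$

Integrating (7) over $s$, we obtain

$$|E_{\Pi_1}H_T-E_\Pi H_T|\le C\,T^{-1/2}\eta^{n^2/2}\to0 . \tag{9}$$

**Step 4: independence.** Let $\sigma^2=\kappa\|f\|^2_{L^2(p)}$. Under $\Pi$, we have $X_T(f)\Rightarrow\mathcal N(0,\sigma^2)$ and

$$\log\frac{d\Pi_1}{d\Pi}=X_T(f)-\frac{\sigma^2}2+o_\Pi(1).$$

Let $(H,X)$ be any subsequential limit in law of $(H_T,X_T(f))$. Apply (9) to $tf$ and use Le Cam's third lemma. This gives $E[He^{tX-t^2\sigma^2/2}]=EH$ for all real $t$. Both sides are entire in $t$, and $t=i$ gives the lemma. ∎

**Lower bound.** For $u\in\mathcal H_A$, let $\xi_{k_u}$ be the orthogonal projection of $\zeta_u$ on the linear weights, and put $J(u)=\|\xi_{k_u}\|^2_\lambda$. The quadratic form $J$ is bounded. It is coercive, since $J(u)\ge\Gamma(u,u)^2/\|\xi_u\|_\lambda^2$.

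Fix a bounded $u\ne0$, a finite set $\mathcal S\subset\mathbb R$, and $U=\{cu:c\in\mathcal S\}$. Take any sequence of estimators, truncated as in Appendix A, and set $E_T=\sqrt T(\hat\ell-\ell(\theta))$.

Decompose each of the three functions $1,\tau,f_{\zeta_u}$ along $\mathcal L\oplus\mathcal L^\perp$. Let $G_T$ be the vector formed by $X_T(f_{\xi_{k_u}})$ and the values of $X_T$ on the three $\mathcal L$-components. Let $G'_T$ be the vector of its values on the three $\mathcal L^\perp$-components.

Choose a subsequence that realizes the lower limit of the maximal risk, and along which $(E_T,G_T,G_T')\Rightarrow(E,G,G')$ under $\Pi$. The vector $G_T$ is a function of $\mathcal C_T$ up to $o_\Pi(1)$. By Lemma 2, $G'$ is therefore independent of $(E,G)$. So the conditional law of $E$ given $(G,G')$ is a Markov kernel $\mathcal K(G,\cdot)$ that depends on $G$ alone.

By Lemma 1, $dP/d\Pi$ and $dP_{cu}/dP$ are asymptotically continuous functions of $(G_T,G_T')$. Apply Le Cam's third lemma twice. The limit law under $P_{cu}$ is the limit law under $\Pi$ multiplied by a density that depends only on $(G,G')$. Such a factor does not change the kernel $\mathcal K$. Thus, in the limit, $E$ is a randomized estimator based on $G$, with a kernel independent of $c$.

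By (4), each coordinate of $G_T$ is asymptotically of the form $Z_T(\xi_k)$. Under $P_{cu}$, the limit $G$ is Gaussian with a covariance independent of $c$. The mean of that coordinate is

$$c\langle\xi_k,\zeta_u\rangle_\lambda=c\langle\xi_k,\xi_{k_u}\rangle_\lambda ,$$

which is $c$ times its covariance with the first coordinate. Hence the first coordinate, with law $\mathcal N(cJ(u),J(u))$, is sufficient for $c$.

It follows that $\liminf r_T(U)$ is at least the minimax risk for estimating $c\ell(u)$, $c\in\mathcal S$, from this one Gaussian variable. The supremum of that risk over finite sets $\mathcal S$ is $\ell(u)^2/J(u)$. Therefore

$$\underline R\ge\ell(u)^2/J(u).$$

By continuity, this holds for all $u\in\mathcal H_A\setminus\{0\}$. Choose $\bar u$ such that $\langle\xi_{k_{\bar u}},\xi_{k_u}\rangle_\lambda=\ell(u)$ for all $u$. Then $\xi_{k_{\bar u}}$ is admissible, and

$$\underline R\ge\ell(\bar u)^2/J(\bar u)=J(\bar u)\ge\sigma_B^2 .$$

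**Upper bound.** If $\xi_k$ is admissible, then $f_{\xi_k}$ is recoverable, and $Z_T(\xi_k)\Rightarrow\mathcal N(\ell(u),\|\xi_k\|^2_\lambda)$ under $P_u$. By (6), $\overline R\le\sigma_B^2$. ∎

## Appendix C. Proof of Proposition 1

Let $m^{ij}(t)$ be the density of pairs formed by a point of type $j$ and a point of type $i$ at signed lag $t$ from it. Put $\gamma=(\Lambda,m)\in\mathcal H_A$ and $\hat\gamma=(\hat\Lambda,\hat m)$. Then

$$\Gamma(k,u)=\sum_i\Big[k_0^iu_0^i+\sum_j\Lambda^j\!\int\big(k_0^iu^{ij}+u_0^ik^{ij}+k^{ij}u^{ij}\big)+\sum_{j,l}\iint k^{ij}(t)u^{il}(s)m^{lj}(t-s)\,ds\,dt\Big].$$

Let $\hat\Gamma$ be the same form with $\hat\gamma$ in place of $\gamma$. In operator norm, $\|\hat\Gamma-\Gamma\|\le C|\hat\gamma-\gamma|$.

System (1) says that $\hat\Gamma(k,\hat\theta)=(k,\hat\gamma)$ for all $k$. Similarly $\Gamma(k,\theta)=(k,\gamma)$. The expansion that defines $K$ gives $(k,\hat\gamma)-\hat\Gamma(k,\theta)=(Kk,\hat\gamma)-\mu\cdot k_0$, and likewise without hats. Subtracting,

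$$\hat\Gamma(k,\hat\theta-\theta)=(Kk,\hat\gamma-\gamma). \tag{10}$$

**Regularity.** The convolution of a bounded function with a function of bounded variation is Lipschitz. The population Wiener–Hopf equation therefore shows that $m$ is Lipschitz on $(0,A]$. The equation $\Gamma(k^*,\cdot)=\ell$ shows that $k^*$ is bounded, and then that it is Lipschitz. The formula for $K$ shows that $\chi^*=Kk^*$ is Lipschitz. So $|\gamma-\gamma_h|$ and $|\chi^*-\chi^*_h|$ are $O(h)$.

**Fluctuations.** Let $\chi$ be constant on the bins. Expanding $\int_0^T\xi_{K^{-1}\chi}\cdot dM$ as in Appendix A gives

$$T(\chi,\hat\gamma-\gamma)=\sqrt T\,Z_T(\xi_{K^{-1}\chi})+\mathrm{rem}. \tag{11}$$

The remainder involves only points and pairs within distance $2A$ of $0$ or $T$. Since the factorial moment densities are bounded, its second moment is at most $C|\chi|^2$.

Summing the second moments of (11) over an orthonormal basis of step functions gives $E|\hat\gamma-\gamma_h|^2\le C/(Th)$. Therefore

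$$|\hat\gamma-\gamma|^2=O_P\big(1/(Th)+h^2\big)=o_P(T^{-1/2}).$$

**Conclusion.** The form $\hat\Gamma$ is thus coercive with probability tending to $1$, and (10) gives $|\hat\theta-\theta|=O_P(|\hat\gamma-\gamma|)$. Using (10) again,

$$\ell(\hat\theta-\theta)=\Gamma(k^*,\hat\theta-\theta)=(\chi^*,\hat\gamma-\gamma)+o_P(T^{-1/2}).$$

Moreover,

$$(\chi^*,\hat\gamma-\gamma)=(\chi_h^*,\hat\gamma-\gamma)-(\chi^*-\chi_h^*,\gamma-\gamma_h),$$

and the last term is $O(h^2)=o(T^{-1/2})$. By (11), $\sqrt T\,\ell(\hat\theta-\theta)=Z_T(\xi_{k^*})+o_P(1)$. Lemma 1(iii) completes the proof. ∎

## Appendix D. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Every admissible weight satisfies

$$\|w\|_\lambda^2=\sigma^2_{\rm ML}+\|w-w^*\|_\lambda^2 .$$

Let $\mathcal E$ be the event that $[-2A,-A)$ contains no point. Given $\mathcal E$, the configuration in $[-A,0)$ is independent of the earlier points. So, for $k\in\mathcal H_B$, the conditional expectation of $\xi_k(0)$ given $\mathcal E$ and this configuration is $\xi_{k'}(0)$ for some $k'\in\mathcal H_A$. By Jensen's inequality,

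$$\|\xi_k-w^*\|_\lambda^2\ge\mu P(\mathcal E)\,\delta^2,$$

where $\delta$ is the distance in $L^2(P(\cdot\mid\mathcal E))$ from $w^*$ to the closed subspace $\{\xi_{k'}:k'\in\mathcal H_A\}$. The number $\delta$ does not depend on $B$.

Suppose that $\delta=0$, and write $w^*=\zeta_{u^*}$. Then $\xi_{u^*}=\lambda\xi_{k'}$ on almost all windows with at most two points. Comparing windows with zero, one and two points gives

$$k'(s)\phi(t)+k'(t)\phi(s)=0\quad\text{a.e.}$$

Since $\phi>0$, the function $k'$ vanishes. Hence $u^*=k_0'\theta$ and $w^*$ is constant. Then $\ell(u)=k_0'E\xi_u=k_0'(u_0+\Lambda\int u)$, which is the excluded case. ∎

*Proof of Proposition 3.* Let $V_t=N[t-1,t)$. We first establish two facts.

**The law of a window.** The ages of the points in the window form a Markov process. Ages grow at unit speed, a point leaves at age $1$, and points enter at rate $\mu+\rho V$. The stationarity equations for the densities $j_n$ of the ordered ages are

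$$\sum_i\partial_{a_i}j_n(a)=j_{n+1}(a,1)-(\mu+\rho n)j_n(a),\qquad j_{n+1}(0,a)=(\mu+\rho n)j_n(a).$$

They are solved by the constants $j_n=(1-\rho)^{\mu/\rho}\prod_{i<n}(\mu+\rho i)$. This is the classical insensitivity of an infinite-server queue [19].

Thus, given $V$, the points are independent and uniform. The variable $V$ is negative binomial, with $P(V=0)=(1-\rho)^{\mu/\rho}$. Its first three cumulants are

$$\Lambda=\frac{\mu}{1-\rho},\qquad\frac{\Lambda}{1-\rho},\qquad\frac{\Lambda(1+\rho)}{(1-\rho)^2}.$$

**Reversibility.** For a burst $\omega$, the sum $\sum_{x\in\omega}\binom{V_x}{j}$ counts the subsets with $j+1$ points and diameter at most $1$. Hence the multiset $\{V_x:x\in\omega\}$ is unchanged by reflection. By (2), so is $p$, and $N$ is reversible.

**The variances.** By uniformity, a weight $w(V)$ is admissible for $\mu$ if and only if $Ew=1$ and $E[wV]=0$. The weight $1\{V=0\}/P(V=0)$ satisfies these conditions, and this gives the bound on $\sigma^2_{\rm ML}$.

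The linear weight $w=1-(1-\rho)(V-\Lambda)$ also satisfies them. Since $\lambda=\Lambda+\rho(V-\Lambda)$,

$$\sigma_1^2=E[\lambda w^2]=\Lambda(1+\mu)+\rho\big(-2\Lambda+(1+\rho)\Lambda\big)=\Lambda(1+\mu-\rho+\rho^2).$$

Finally, let $B>1$. For a Hawkes process, the expected future intensity given the last window is affine in that window. By reversibility, the same holds for the past. So conditioning an admissible linear weight on the window $[-1,0)$ gives an admissible linear weight with window $1$. Its norm is no larger, by Jensen's inequality. Therefore $\sigma_B^2=\sigma_1^2$. ∎

## Appendix E. Proof of Theorem 2

Here $D=1$ and $h\le T^{-a}$. Call a function of a finite set of points *invariant* if it is unchanged by translations and by reflection.

**Lemma 3.** *Let $r\ge3$ and $r>(a+1)/(a-1)$. Let $\psi$ be a bounded invariant function supported on sets of $r$ points with diameter at most $B$. Then $f^\psi(\omega)=\sum_{S\subset\omega}\psi(S)$ is recoverable.*

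*Proof.* Let $e=\binom r2$, and index the coordinates of $\mathbb R^e$ by the edges of the complete graph $\mathsf K_r$. Let $\mathsf L:\mathbb R^{r-1}\to\mathbb R^e$ send the gaps of $r$ ordered points to their lags, and let $W$ be its range.

A *tuple* assigns distinct pairs of points, each with lag at most $B$, to the edges of $\mathsf K_r$. These pairs form a simple graph $H$, with labelled edges oriented by time. The vector $t$ of their lags lies in the space $W_H$ of all edge differences of real functions on the vertices of $H$. There are finitely many such spaces.

The gap vectors $x$ such that $\mathsf Lx\in W_H$ for some $W_H\not\supseteq W$ form a closed null set. The recoverable functions form a closed space, and $|f^\psi|\le\|\psi\|_\infty v^r$. We may therefore assume that $\psi$ is a Lipschitz function of the gaps, with compact support in $\{x_i>0,\ \sum x_i<B\}$ and disjoint from this null set.

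Let $\hat t$ be $t$ rounded up to multiples of $h$, and let $\hat x$ be its coordinates on the edges $\{i,i+1\}$. The statistic

$$\mathsf U=\sum_{\rm tuples}\psi(\hat x)\,1\{|\hat t-\mathsf L\hat x|_\infty\le rh\}$$

is a function of $\mathcal C_T$. For small $h$, every tuple that contributes to it has $W_H\supseteq W$.

**Genuine tuples.** Suppose that $W_H=W$. Then $H$ has rank $r-1$ and $\binom r2$ edges, so it is the complete graph on a set $S$ of $r$ points. The linear relations among the lags are the same for $H$ and $\mathsf K_r$, so triangles correspond to triangles.

The edges at one vertex of $\mathsf K_r$ thus become pairwise adjacent edges containing no triangle, that is, a star. The triangles determine the remaining edges, so the assignment comes from a bijection of the vertices. Since $t=\mathsf Lx$ with all $x_i>0$, this bijection is an isometry, and hence monotone.

Conversely, the two monotone bijections onto a set $S$ give tuples with $W_H=W$. The genuine tuples in the interior bursts therefore contribute

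$$2\sum_lf^\psi(\omega_l)+O\Big(h\sum_lv(\omega_l)^r\Big),$$

and the error is $o_\Pi(1)$.

**Spurious tuples.** Call the other contributing tuples *spurious*. With probability tending to $1$, no burst and no boundary piece has more than $\log^2T$ points. We restrict the intensity $\kappa Tp$ to such bursts, and write $\lesssim$ for inequalities up to powers of $\log T$.

For a given oriented forest, the $p$-mean number of its copies in a burst with lag vector in a Borel set $\mathcal B$ is $\lesssim{\rm Leb}(\mathcal B)$. Indeed, the bursts that start in $[0,1]$ lie in $[0,1+B\log^2T]$, and the factorial moment densities of $N$ are bounded. We deduce two estimates.

*(a) The $p$-mean number of spurious tuples inside one burst is $\lesssim h$.*

A spanning forest of $H$ has $\dim W_H\ge r$ edges. Its lags must lie within $O(h)$ of a subspace of dimension at most $r-1$, which proves (a).

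*(b) Fix a collection $\mathbf y$ of bursts or boundary pieces with $\lesssim1$ points in total. The expected number of contributing tuples that use both a pair of $\mathbf y$ and a pair of a Poisson burst is $\lesssim T^{-\delta}$, where $\delta=a\frac{r-1}{r+1}-1>0$.*

Such a tuple partitions the edges of $\mathsf K_r$ into non-empty sets $S_0,\dots,S_j$ with $j\ge1$. The set $S_0$ is assigned to $\mathbf y$, and the others to $j$ distinct Poisson bursts. Choose a maximal forest $F_l\subset S_l$, with $r_l$ edges. Since $W_H\supseteq W$, the pairs assigned to $F_l$ also form a forest.

There are $\lesssim1$ choices for the pairs assigned to $S_0$. Once they are fixed, the lags indexed by $F_1\cup\dots\cup F_j$ must lie within $O(h)$ of an affine space of dimension at most $r-1-r_0$. The remaining pairs can be chosen in $\lesssim1$ ways. By the Mecke formula [17], the expected number of tuples is

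$$\lesssim T^jh^{\,r_0+\dots+r_j-(r-1)} .$$

Now $|S_l|\le\binom{r_l+1}2$ and $1\le r_l\le r-1$, so

$$|S_l|-1\le\tfrac12(r_l-1)(r_l+2)\le\tfrac12(r_l-1)(r+1).$$

Summing over $l$, and using $\sum_l|S_l|=e$ and $2(e-1)=(r-2)(r+1)$, gives

$$r_0+\dots+r_j-(r-1)\ge j\,\frac{r-1}{r+1}.$$

The expected number is therefore $\lesssim T^{-j\delta}$, which proves (b).

By (b), the tuples that involve the boundary contribute $O_\Pi(1)$. Let $\mathsf U'$ be the sum over the spurious tuples of the Poisson bursts. Adding a burst $\omega$ creates $Q_0$ spurious tuples inside $\omega$, and $Q_1$ others.

We have $Q_0\lesssim1$, so (a) gives $\int Q_0^2\,dp\lesssim h$. By (b), $EQ_1\lesssim T^{-\delta}$. To bound $EQ_1^2$, apply the Mecke formula to the first tuple, and let $\mathbf y$ consist of $\omega$ and the bursts of that tuple. The second tuple either lies inside $\mathbf y$, which leaves $\lesssim1$ choices, or is counted by (b). Hence $EQ_1^2\lesssim T^{-\delta}$.

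The Poincaré inequality for Poisson processes [17] bounds the variance of a functional by the integrated mean square of its change when one point is added. It gives

$$\operatorname{Var}\mathsf U'\le\kappa T\|\psi\|_\infty^2\int E(Q_0+Q_1)^2\,dp=o(T).$$

Thus $(\mathsf U-c_T)/(2\sqrt T)=X_T(f^\psi)+o_\Pi(1)$ for suitable constants $c_T$. ∎

**Lemma 4.** *Let $r$ be as in Lemma 3. Let $\psi$ be bounded, invariant, and supported on sets with between $r$ and $n$ points and diameter at most $B-2A$. Let $q(S,\omega)$ be the number of points of $\omega\setminus S$ within distance $A$ of the convex hull of $S$. Then $\sum_{S\subset\omega}\psi(S)1\{q(S,\omega)=0\}$ is recoverable.*

*Proof.* For each $j$, the function $\sum_S\psi(S)\binom{q(S,\omega)}j$ is a finite sum of functions covered by Lemma 3. So the claim holds when the indicator is replaced by a polynomial $\pi(q)$. The squared $L^2(p)$ error of this replacement is at most

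$$C\sum_{j\ge0}|\pi(j)-1_{j=0}|^2\int v^{2n}1\{v\ge j\}\,dp .$$

The coefficients $\int v^{2n}1\{v\ge j\}\,dp$ decay exponentially in $j$. Polynomials are therefore dense in the corresponding weighted $\ell^2$ space, and the error can be made arbitrarily small. ∎

*Proof of Theorem 2.* The inequality $\underline R\ge\sigma^2_{\rm ML}$ is the local asymptotic minimax theorem [18], applied with Lemma 1(iii). We prove the upper bound.

Call the bursts defined with $A$ in place of $B$ *short*. Denote them by $\omega_l^\circ$, their law by $p^\circ$, and their rate by $\kappa^\circ$. By Lemma 1(ii), $Z_T(w^*)$ is asymptotically the centred and normalized sum of $f(\omega_l^\circ)$, for some $f\in L^2(p^\circ)$. Let $f_1$ be a bounded truncation of $f$. Write $f_1=f_1^++f_1^-$, with $f_1^+$ even and $f_1^-$ odd under reflection.

**Orientation.** Suppose first that $\phi$ is not a.e. constant. By (2), the density of a three-point burst with gaps $s,t$ is a symmetric factor times

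$$(\mu+\phi(s))(\mu+\phi(t)+\phi(s+t)).$$

Exchanging $s$ and $t$ changes this product by $(\phi(t)-\phi(s))\phi(s+t)$. If that vanished a.e. on $\{s+t<A\}$, then $\phi$ would be a.e. constant. So $p^\circ$ is not invariant under reflection. Hence there is an odd function $o$ with $|o|\le1$ and $\int o\,dp^\circ>0$.

Suppose instead that $\phi$ is constant, so that $\ell$ is a combination of $\mu$ and $\|\phi\|$. Rescale time so that $A=1$. By the uniformity established in Appendix D, $w^*=\zeta_{u^*}$ with a constant kernel part in $u^*$. Then $f$ equals $\sum_xw^*(V_x)$ plus a multiple of $v$, which is even. In this case $f_1^-=0$, and we take $o=0$.

**An invariant approximation.** Fix $L$ with $2L+1\ge r$, where $r$ is as in Lemma 3. Let $\mathcal E_l$ be the event that the union of $\omega^\circ_{l-L},\dots,\omega^\circ_{l+L}$ has at most $n$ points and diameter at most $B_0-2A$. Set

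$$\tilde f_l=1_{\mathcal E_l}\Big[f_1^+(\omega^\circ_l)+f_1^-(\omega^\circ_l)\operatorname{sgn}\sum_{|j|\le L}o(\omega^\circ_{l+j})\Big].$$

This is a bounded invariant function of that union. For $B\ge B_0$, the sum of the $\tilde f_l$ over one burst is thus of the form in Lemma 4. Consequently there is a function $\mathsf U_T$ of $\mathcal C_T$ such that

$$\mathsf U_T=T^{-1/2}\Big(\sum_l\tilde f_l-\kappa^\circ TE\tilde f_0\Big)+o_P(1).$$

It is asymptotically centred Gaussian, jointly with the $Z_T(w)$.

Put $\eta_l=\tilde f_l-f_1(\omega_l^\circ)$. By Hoeffding's inequality, for some $c>0$,

$$E\eta_0^2\le9\|f_1\|^2_\infty\big(e^{-cL}+P(\mathcal E_0^c)\big).$$

Let $\tau_l'$ be the length of the $l$th short cycle. The variables $\eta_l-\kappa^\circ E[\eta_0]\,\tau'_l$ are stationary, centred and $2L$-dependent. By the central limit theorem for such sequences, the limiting variance of $\mathsf U_T-Z_T(w^*)$ is at most

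$$C\|f-f_1\|^2_{L^2(p^\circ)}+C(4L+1)E\eta_0^2 ,$$

with $C$ independent of $f_1$, $L$, $n$ and $B$. Choose first $f_1$, then $L$, then $n$ and $B_0$, so that this bound is at most $\varepsilon^2$.

**Removing the bias.** By Le Cam's third lemma, the limiting mean of $\mathsf U_T$ under $P_u$ is $\ell(u)+b(u)$, where $b$ is linear and $|b(u)|\le\varepsilon\|\zeta_u\|_\lambda$. Choose $k\in\mathcal H_A$ with $\Gamma(k,\cdot)=b$. Then $\|\xi_k\|_\lambda\le C\varepsilon$, with $C$ independent of $B$.

Up to $o_P(1)$, the statistic $\mathsf U_T-Z_T(\xi_k)$ is a function of $\mathcal C_T$. Under every $P_u$ it is asymptotically Gaussian, with mean $\ell(u)$ and standard deviation at most $\sigma_{\rm ML}+(1+C)\varepsilon$. Since $\varepsilon$ is arbitrary, (6) completes the proof. ∎
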